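# Ordinal Ranking from Bandit Feedback without a Metric on the Ranks

Claude

*Autonomous unpublished manuscript*

**Keywords:** cost-sensitive, ordinal ranking, contextual bandit, V-shaped cost, reduction

## Abstract

We study ordinal ranking with $K$ ranks when inputs are i.i.d., costs are bounded, and only the cost of the predicted rank is observed. Against a model whose associated binary classifiers have VC-dimension $d$, the usual regret after $T$ rounds is about $\sqrt{dKT}$. We show that the product $dK$ becomes the sum $d+K$ under a purely ordinal assumption: every mixture of the expected cost vectors is V-shaped. Our reduction has expected regret $O(\sqrt{(d+K)T}\log^{5/2}T)$, which is optimal in the worst case up to the logarithmic factor. It uses no distances between ranks and no realizability assumption. It predicts outside the model and is not computationally efficient. The product returns in the worst case if the cost vectors are only individually V-shaped, or if the order of the ranks is hidden. Finally, when the costs are convex in a known scale, we reach test regret $\epsilon$ with probability $1-\delta$ from $O((d+\log(1/\delta))/\epsilon^2)$ rounds and polylogarithmically many calls to an exact solver for weighted binary classification. That number of rounds is independent of $K$ and has the same order as fully supervised binary classification.

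## 1 Introduction

We consider *ordinal ranking* in situations where a prediction must be acted upon before its cost can be seen. For instance, a clinic may assign each patient one of the treatment levels `none`, `light`, `standard`, `intensive` and `maximal`. The levels are ordered, but nobody knows how far apart they are. The clinic observes the outcome of the chosen level only. It would like to do as well as the best rule in some model of rankers.

Lin and Li (2012) reduced ordinal ranking with fully observed costs to weighted binary classification. They also asked what separates ordinal ranking from multiclass classification. Part of their answer is *closeness*: a cost vector should be V-shaped, and some of their results require it to be convex. They stress, too, that ranks come without a metric. These two points are in tension, because convexity depends on how the ranks are spaced.

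The tension matters under bandit feedback. A learner that treats the ranks as unrelated actions pays a factor $K$ in its number of examples. V-shaped costs alone do not remove the factor. Convex costs do, but the known methods form averages and midpoints of predictions, and thus need the metric. This leaves a basic question: can the order of the ranks replace the metric?

In this paper, we show that it can, provided that closeness holds for groups of inputs as well as for single inputs. The number of ranks then enters the sample complexity additively, up to logarithmic factors. The complexity of the common thresholded models already contains a term $K$, so for them the bound is within logarithmic factors of the VC bound for the fully supervised binary problem. The main idea is that the average cost of a group can serve as a ruler. Its level sets are cheap to find, and they identify the few ranks worth trying on every input of the group.

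Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 presents the reduction, its regret bound and the lower bounds. Section 5 treats thresholded models and the case of a known scale. Section 6 concludes.

## 2 Bandit Ordinal Ranking Setup

The ranks are $1,\dots,K$ with $K\ge2$. Each input $x$ has an unknown expected cost vector $\mathbf c_x\in[0,1]^K$. In round $t$, an input $x_t$ is drawn independently from an unknown distribution, and the learner predicts a rank $a_t$. It then observes $Y_t\in[0,1]$, whose mean given $x_t$, $a_t$ and the past is $\mathbf c_{x_t}[a_t]$. The learner can replace $Y_t$ by a coin flip with bias $Y_t$, so we assume that $Y_t\in\{0,1\}$.

A *ranker* $r$ maps inputs to ranks, possibly at random, and has cost $E(r)=\mathbb E\,\mathbf c_x[r(x)]$. Given a model $\mathcal R$ of deterministic rankers, the *regret* is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathbf c_{x_t}[a_t]-T\inf_{r\in\mathcal R}E(r).$$

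The *test regret* of an output ranker $\mu$ is $E(\mu)-\inf_{r\in\mathcal R}E(r)$. Freezing the learner at a uniformly random round gives expected test regret $\mathrm{Reg}_T/T$. Neither the output nor the best possible ranker has to belong to $\mathcal R$.

Following Lin and Li (2012), we associate with $r$ the binary classifier $g_r(x,k)=[\![r(x)>k]\!]$. We write $d\ge1$ for the VC-dimension of $\mathcal G=\{g_r:r\in\mathcal R\}$ and make the usual measurability assumptions. The letter $C$ denotes absolute constants.

A vector is *V-shaped* if it is nonincreasing up to some rank and nondecreasing afterward. A *scale* is a sequence $\phi(1)<\dots<\phi(K)$. A vector $\mathbf c$ is *$\phi$-convex* if the piecewise linear function through the points $(\phi(k),\mathbf c[k])$ is convex. We distinguish three increasingly strong forms of closeness.

- **V-shaped costs:** each $\mathbf c_x$ is V-shaped.
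- **Jointly V-shaped costs:** each convex combination of the vectors $\mathbf c_x$ is V-shaped.
- **Convex costs in a known scale:** each $\mathbf c_x$ is $\phi$-convex, and the learner is given $\phi$.

The second form refers only to the order. It holds, for example, if the cost is any convex loss of a hidden value $\phi(k)$, with arbitrary dependence on the input and arbitrary noise. The next lemma shows that this example is essentially general.

**Lemma 1** (Hidden scale). *Suppose that the costs are jointly V-shaped. For every $\xi>0$ there are a scale $\phi$ and $\phi$-convex vectors $\mathbf c'_x\in[0,1]^K$ with $\|\mathbf c'_x-\mathbf c_x\|_\infty\le\xi$ for all $x$.*

*Proof.* Let $\mathcal C$ be the convex hull of the cost vectors, and write $\delta_k=\mathbf c[k+1]-\mathbf c[k]$. No member of $\mathcal C$ has $\delta_k>0>\delta_l$ with $k<l$.

Assume first that no $\delta_k$ vanishes identically on $\mathcal C$. Call step $k$ *up* if $\delta_k\ge0$ throughout $\mathcal C$, *down* if $\delta_k\le0$ throughout, and *mixed* otherwise. If $k$ is up, so is every $l>k$. Otherwise, take a member with $\delta_l<0$ and mix in a little of a member with $\delta_k>0$, which violates the V-shape. Symmetrically, every step before a down step is down.

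Add to all costs one fixed vector whose increments are $-\zeta$ on down steps, $0$ on mixed steps, and $\zeta$ on up steps, with $\zeta>0$ small. We claim that for each $k\le K-2$ some $\alpha_k>0$ satisfies $\alpha_k\delta_k\le\delta_{k+1}$ on the whole perturbed set.

If $k$ is down, a large $\alpha_k$ works. If $k+1$ is up, a small one works. In the remaining case both steps are mixed. The convex cone generated by the pairs $(\delta_k,\delta_{k+1})$ misses the open quadrant $\{(u,v):u>0>v\}$. Separation gives $\alpha,\beta\ge0$, not both zero, with $\alpha\delta_k\le\beta\delta_{k+1}$. Both coefficients are positive because both steps are mixed. This proves the claim.

Choose the gaps $s_k=\phi(k+1)-\phi(k)$ so that $s_{k+1}=\alpha_ks_k$. Then the slopes $\delta_k/s_k$ are nondecreasing, as required.

If some steps vanish identically, merge the ranks that they join and apply the argument above. Then separate the merged ranks by moving them slightly along the convex interpolants. The slopes are uniformly bounded, so the costs change by a uniformly small amount. Finally, a small affine adjustment returns all costs to $[0,1]$. □

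The scale is used only in our analysis. Table 1 summarizes the results.

**Table 1:** worst-case number of rounds needed for test regret $\epsilon$ (in expectation in the first two rows, with probability $9/10$ in the last; tildes hide logarithms)

| closeness | rounds | upper bound | lower bound |
|---|---|---|---|
| V-shaped | $\tilde\Theta(dK/\epsilon^2)$ | standard | Theorem 2(a), standard |
| jointly V-shaped | $\tilde\Theta((d+K)/\epsilon^2)$ | Theorem 1 | Theorem 2(b) |
| convex in a known scale | $\Theta(d/\epsilon^2)$ | Theorem 4 | Theorem 2(c) |

## 3 Related Literature

**Unordered actions.** Our setup is a contextual bandit problem without realizability. We use the following guarantee for the Exp4 algorithm (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 4). Consider $A$ actions, $N$ experts, and any fixed sequence of advice and of costs in $[0,1]$. For every $t$, the expected cost of Exp4 over the first $t$ rounds exceeds that of any expert by at most

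$$2\sqrt{tA\ln N}.\tag{1}$$

Beygelzimer and Langford (2009) and Agarwal et al. (2014) give reductions to supervised classification, which retain a multiplicative dependence on $K$. For the 0/1 classification cost, Erez et al. (2024) remove $K$ from the leading term of the sample complexity by using the sparsity of the rewards. Our costs need not be sparse.

**Actions with a metric.** Lipschitz costs on an interval allow regret of order $T^{2/3}$ (Krishnamurthy et al., 2020). For convex costs, Bubeck et al. (2015) obtained $\tilde O(\sqrt T)$ regret without inputs. Bubeck et al. (2021) gave an explicit kernel method, and Saha et al. (2021) extended it to scalar predictions of a parametric model. These two works are the closest to ours. We borrow from them the idea of moving part of the way toward a competitor while exploring geometrically spaced distances. Their kernels require the scale. Combining one learner per candidate scale (Agarwal et al., 2017) costs a polynomial in the number of candidates, which is exponential in $K$.

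Carpentier et al. (2026) obtain a sharp rate for minimizing a single convex function of one variable. Theorem 4 gives a rate without extra logarithms for every model of finite dimension $d$.

**Ordered actions.** Unimodal bandits (Yu and Mannor, 2011; Combes and Proutiere, 2014) concern a single V-shaped vector, with no model of rankers to learn. Lemma 1 is a finite counterpart of the aggregation results of Quah and Strulovici (2012).

**Other borrowed ideas.** Testing expensive actions only at low accuracy follows Agarwal et al. (2013). Improvement through small randomized changes is in the spirit of Kakade and Langford (2002). The logarithmic potential in Appendix B is modeled on that of Agarwal et al. (2014). Appendix A uses a soft-covering argument (Wyner, 1975) on an instance similar to those used for bandits with expert advice (Ito, 2024).

To our knowledge, an additive dependence on $d$ and $K$ was not previously known for costs that are convex in an unknown scale.

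## 4 Reduction Framework

The reduction improves a ranker in stages. Each stage creates two kinds of problems. One involves the whole model but only $O(\log T)$ actions. The others involve many ranks but not the model. Keeping the two apart is what turns $dK$ into $d+K$.

Fix $T\ge K$ and let $L=\lceil\log_2T\rceil$. For now, assume that all costs are $\phi$-convex for an unknown scale $\phi$.

We need two consequences of convexity. First, if $z\ne k$ lies between $k$ and $b$, with $z=b$ allowed, then

$$\mathbf c[z]-\mathbf c[k]\le\lambda\,(\mathbf c[b]-\mathbf c[k]),\qquad\lambda=\frac{\phi(z)-\phi(k)}{\phi(b)-\phi(k)}.\tag{2}$$

Second, let $H$ be an interval of ranks. Let $m_H$ be a random rank, supported on one rank or on two adjacent ranks, such that $\mathbb E\,\phi(m_H)$ is halfway between the $\phi$-values of the ends of $H$. If $h$ is nonnegative and $\phi$-concave on $H$, then

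$$\mathbb E\,h(m_H)\ge\tfrac12\max_Hh.\tag{3}$$

Indeed, the left side is the interpolated value at the halfway point, and that point is the average of a maximizer and its mirror image.

Let $\mu$ be the current randomized ranker. For each input we draw a *base rank* from $\mu(x)$. The inputs with base rank $k$ form *group $k$*, which has probability $P_k$. Groups of probability zero are ignored. The average relative cost

$$f_k(a)=\mathbb E\big[\mathbf c_x[a]-\mathbf c_x[k]\ \big|\ \text{base rank }k\big]$$

is $\phi$-convex, and $f_k(k)=0$.

**Definition 1.** *Brackets for group $k$ are nested intervals $[1,K]=[u_0,v_0]\supseteq\dots\supseteq[u_J,v_J]\ni k$ with $J=J_k\le L$. They are valid if:*

- *(B1) $f_k\le2\cdot2^{-j}$ on $[u_j,v_j]$ for every $j$;*
- *(B2) $f_k(v_j+1)\ge2^{-j}$ whenever $v_j<v_{j-1}$, and $f_k(u_j-1)\ge2^{-j}$ whenever $u_j>u_{j-1}$.*

We call $[u_J,v_J]$ the *core* of the group, and set $\eta_k=2^{-J_k}$ and $\eta=\sum_kP_k\eta_k$. The brackets define two kinds of moves.

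**Menu moves.** The *menu* of group $k$ consists of $k$, the two ends of the core, and all ranks of the form $u_j-1$ or $v_j+1$. It has at most $2L+3$ entries. A *relabeling* $\sigma$ gives each group $k$ a map $\sigma_k$ from the ranks to its menu that is piecewise constant with at most $4L+2$ pieces. There are at most $K^{2K(4L+2)}$ relabelings. The menu move $(r,\sigma)$ predicts $\sigma_k(r(x))$ on an input $x$ of group $k$.

**Block moves.** A *block* is a set of ranks of the form $\{i2^h+1,\dots,(i+1)2^h\}$. Split each core into at most $2L$ blocks, and put them into $2L$ slots, leaving the extra slots empty. A block move specifies one rank $a_H\in H$ for every block $H$, shared by all groups. On an input of group $k$, it picks one of the group's slots uniformly. It predicts $a_H$ if the slot holds $H$, and $k$ if the slot is empty.

**Lemma 2** (Improvement bound). *Assume that the costs are $\phi$-convex and the brackets are valid. Let $p=1/(2L+1)$. For every $r\in\mathcal R$, there are a menu move $(r,\sigma)$ and a block move such that using them with probabilities $p$ and $1-p$ has expected cost at most*

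$$E(\mu)-\frac p4\big(E(\mu)-E(r)\big)+2\eta.$$

*Proof.* Let $\gamma_k=-\min_af_k(a)\ge0$ and $\gamma=\sum_kP_k\gamma_k$.

Consider a rank $b$ to the right of the core of group $k$. Then $v_j<b\le v_{j-1}$ for a unique $j$. Put $z=v_j+1$, and define $\lambda$ by (2). Validity gives

$$2^{-j}\le f_k(z)\le\lambda f_k(b)\le4\cdot2^{-j}\lambda.$$

Hence $\lambda\ge1/4$: the menu entry $z$ covers at least a quarter of the hidden distance from $k$ to $b$. Also $f_k(b)>0$. The left side is symmetric, so the minimum of $f_k$ is attained in the core.

*The menu move.* Draw $U$ uniformly from $[0,1]$. For $b$ outside the core, set $\sigma_k(b)=z$ if $U\le1/(4\lambda)$, and $\sigma_k(b)=k$ otherwise. For $b$ in the core $[u,v]$, write $\phi(b)=(1-q)\phi(u)+q\phi(v)$ with $q\in[0,1]$, and set

$$\sigma_k(b)=\begin{cases}v&\text{if }U\le q/4,\\u&\text{if }q/4<U\le1/4,\\k&\text{otherwise.}\end{cases}$$

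The ranks outside the core form at most $2L$ intervals on which $z$ is constant and $\lambda$ is monotone. On the core, $q$ is monotone. Thus every value of $U$ gives a relabeling.

On the core, the function $h_x(b)=(1-q)\mathbf c_x[u]+q\mathbf c_x[v]-\mathbf c_x[b]$ is nonnegative and $\phi$-concave. Using (2) outside the core and (3) inside, we obtain for every $b$

$$\mathbb E_U\,\mathbf c_x[\sigma_k(b)]-\mathbf c_x[k]\le\tfrac14\big(\mathbf c_x[b]-\mathbf c_x[k]\big)+\tfrac12\,\mathbb E\,h_x(m_{[u,v]}).$$

The average of $\mathbb E\,h_x(m_{[u,v]})$ over the group is at most $\max\{f_k(u),f_k(v)\}+\gamma_k\le2\eta_k+\gamma_k$. Substitute $b=r(x)$ and average. Some fixed value of $U$ then has cost at most

$$E(\mu)-\tfrac14\big(E(\mu)-E(r)\big)+\eta+\frac\gamma2.\tag{4}$$

*The block move.* Take $a_H=m_H$, which does not depend on the group. The function $2\eta_k-f_k$ is nonnegative and $\phi$-concave on the core. Every slot of group $k$ therefore has relative cost at most $2\eta_k$. By (3), the slot containing a minimizer of $f_k$ has expected relative cost at most $2\eta_k-\gamma_k/2$. Some fixed choice of the $a_H$ thus has cost at most

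$$E(\mu)+2\eta-\frac{\gamma}{4L}.\tag{5}$$

Since $p/2=(1-p)/(4L)$, the terms in $\gamma$ cancel when (4) and (5) are mixed. □

Lemma 2 leads to the following procedure, which never refers to $\phi$.

**Algorithm 1** (One stage of the reduction). *The inputs are a finite model $\mathcal R$, a ranker $\mu$ and a length $n$.*

1. *Preprocessing ($n$ rounds).* Each group $k$ uses its own rounds to build the levels $j=1,\dots,L$ in order.
   - To find $v_j$, start from $lo=k$ and $hi=v_{j-1}+1$. While $hi-lo>1$, test $a=\lfloor(lo+hi)/2\rfloor$. Set $lo=a$ if the estimate of $f_k(a)$ is at most $\frac32\cdot2^{-j}$, and $hi=a$ otherwise. Return $v_j=lo$. Find $u_j$ symmetrically.
   - A test takes $128L\cdot4^j$ rounds of the group. In each, predict $a$ or $k$ on a fair coin and record $2Y$ or $-2Y$, respectively. The estimate is the average record.
   - A group that has finished level $L$ predicts $k$. When the $n$ rounds end, keep the completed levels.
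2. *Training ($n$ rounds).* With probability $p$, give the round to a copy of Exp4 whose actions are the menu entries and whose experts are the menu moves. Otherwise pick a slot of the group uniformly. If it is empty, predict the base rank. If it holds $H$, give the round to a copy of Exp4 dedicated to $H$, whose actions and constant experts are the ranks in $H$.
3. *Prediction.* Return the randomized ranker $\mu'$ that draws a base rank from $\mu$ and then acts as Step 2 would have acted in a uniformly chosen training round.

The full learner starts from $\mu\equiv1$. In epoch $i=0,1,2,\dots$ it runs $M=8L+4$ consecutive stages with $n=2^i$. It stops after $T$ rounds. Note that $p/4=1/M$.

### 4.1 Cost Bound of One Stage

**Lemma 3** (Cost bound of a stage). *Assume $\phi$-convex costs. Fix $r\in\mathcal R$, and let*

$$\Delta=E(\mu)-E(r),\qquad d_0=\ln|\mathcal R|+KL^2,\qquad\rho=C\sqrt{d_0/n}.$$

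*For $t\le n\le T$, the expected regret against $r$ is at most $t\Delta+n\rho$ in the first $t$ preprocessing rounds. It is at most $t(1-1/M)\Delta+n\rho$ in the first $t$ training rounds. Consequently,*

$$\mathbb E\,E(\mu')-E(r)\le(1-1/M)\Delta+\rho.$$

*Proof.* By Hoeffding's inequality, a test at level $j$ errs by more than $2^{-j-1}$ with probability at most $2e^{-4L}$. Each group makes at most $T$ tests. All tests are therefore accurate, except with probability $2/T^2$. The exceptional event contributes $O(1/T)$ to the regret, and we absorb it into $n\rho$.

Accurate tests give $f_k(u_j),f_k(v_j)\le2\cdot2^{-j}$, which implies (B1) by convexity. If $v_j<v_{j-1}$, then $v_j+1$ was tested and rejected, and likewise on the left. This gives (B2).

A level needs at most $2L$ tests, so levels $1,\dots,j$ take at most $400L^24^j$ rounds of a group. If the $i$-th round of a group is spent on level $j$, then

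$$2^{-j}\le20L/\sqrt i.\tag{6}$$

That round predicts inside the bracket of level $j-1$, at expected relative cost at most $4\cdot2^{-j}\le80L/\sqrt i$. Let $n_k$ be the number of preprocessing rounds of group $k$. The total relative cost is at most $160L\sum_k\sqrt{n_k}\le160L\sqrt{Kn}$. This proves the first claim.

Applying (6) to the round that would come next gives $\eta_k\le40L/\sqrt{n_k+1}$. The inequality also holds when $J_k=L$. Since $n_k$ is binomial, $\mathbb E[1/(n_k+1)]\le1/(nP_k)$. Hence

$$\mathbb E\,\eta\le40L\sum_k\sqrt{P_k/n}\le40L\sqrt{K/n}.\tag{7}$$

Now condition on valid brackets, and fix the two moves of Lemma 2. Think of each training round as drawing an outcome for every rank. The inputs, base ranks, routing and outcomes do not depend on the copies of Exp4, so (1) applies to each copy.

The menu copy has at most $2L+3$ actions and $\exp(O(d_0))$ experts, and it receives $pt$ rounds in expectation. Its expected regret is $O(\sqrt{td_0})$. Suppose that the copy for $H$ receives $t_H$ rounds. The sizes of all blocks sum to at most $K(L+1)$, so the block copies have total regret at most

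$$2\sum_H\sqrt{t_H|H|L}\le2\sqrt{tKL(L+1)}=O(\sqrt{td_0}).$$

Lemma 2 and (7) now give the second claim. The last claim is the case $t=n$, because $\mathbb E\,E(\mu')$ is the average expected cost of the training rounds. □

### 4.2 Regret Bound of the Reduction Framework

**Theorem 1** (Regret bound without a metric). *For every model $\mathcal R$ and horizon $T\ge2$, there is a learner that knows only the order of the ranks and has the following guarantee for all input distributions and all jointly V-shaped costs. For a finite model,*

$$\mathrm{Reg}_T\le C\sqrt{T\big(\ln|\mathcal R|+K\ln^2T\big)}\ \ln^{3/2}T.$$

*For a model whose associated binary classifiers have VC-dimension $d$,*

$$\mathrm{Reg}_T\le C\sqrt{(d+K)T}\ \ln^{5/2}T.$$

*Proof.* The bounds are trivial if $K>T$. It also suffices to treat $\phi$-convex costs. Indeed, runs of one learner on the costs $\mathbf c_x$ and $\mathbf c'_x$ of Lemma 1 can be coupled to agree except with probability $T\xi$. Their regrets differ by $O(T^2\xi)$, and neither the learner nor the bound depends on $\phi$ or $\xi$.

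Let $\mathcal R$ be finite, and let $r$ be its best ranker. Write $\rho_i$ for the value of $\rho$ in epoch $i$, so that $\rho_{i+1}=\rho_i/\sqrt2$. We claim that $\mathbb E\Delta\le3M\rho_i$ at the start of epoch $i$. This holds for $i=0$ because $\Delta\le1$. Applying Lemma 3 to the $M$ stages of epoch $i$ gives, at its end,

$$\mathbb E\Delta\le3M\rho_i/e+M\rho_i\le3M\rho_{i+1}.$$

Similarly, $\mathbb E\Delta\le4M\rho_i$ throughout the epoch. By Lemma 3, the epoch, or any initial part of it, has regret $O(M^2\sqrt{d_02^i})$.

The bound is trivial if the learner stops in epoch $0$. Otherwise the last epoch satisfies $M2^i\le T$, because the preceding epoch has $M2^i$ rounds. Summing the geometric series gives $O(M^{3/2}\sqrt{d_0T})$, which is the first bound.

For the second bound, assume $d\le T$. Spend the first $m=\lceil\sqrt{dT}\rceil$ rounds collecting inputs. Form $\mathcal R_0$ by keeping one ranker for each pattern of predictions on them. Sauer's lemma gives $|\mathcal R_0|\le(mK+1)^d$.

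We use the $\epsilon$-net bound (Blumer et al., 1989). If a set family has at most $N$ traces on any $2m$ points, then a sample of size $m$ misses some member of probability above $\epsilon$ with probability at most $2N2^{-\epsilon m/2}$. For the sets $\{x:r(x)\ne r'(x)\}$ we have $N\le(2mK+1)^{2d}$. So, with probability at least $1-1/T$, every ranker disagrees with its representative with probability $O(dL/m)$.

Running the finite-model learner on $\mathcal R_0$ thus adds only $O(L\sqrt{dT})$ regret. Since $\ln|\mathcal R_0|=O(dL)$, the second bound follows. □

### 4.3 Optimality of the Reduction Framework

The next theorem applies the standard argument of Auer et al. (2002) to our three forms of closeness.

**Theorem 2** (Lower bounds). *Let $\mathcal R$ contain all rankers on $d$ inputs, so that $\mathcal G$ has VC-dimension $d$. Let*

- *(a) $q=dK$ for V-shaped costs;*
- *(b) $q=d+K$ for jointly V-shaped costs;*
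- *(c) $q=d$ for convex costs in any given scale.*

*If $T\ge q$, every learner has worst-case regret $\Omega(\sqrt{qT})$. Its worst-case test regret is $\Omega(\sqrt{q/T})$, both in expectation and with probability at least $1/7$.*

*Proof.* For (a), let the inputs be uniform, and draw independent uniform ranks $\theta_1,\dots,\theta_d$. Set $\mathbf c_i[k]=\frac12-\epsilon[\![k=\theta_i]\!]$ with $\epsilon=\sqrt{dK/(32T)}$.

Fix $i$ and the other $\theta$'s. Consider the null instance with $\mathbf c_i\equiv\frac12$. Let $N_k$ be its expected number of rounds with input $i$ and prediction $k$, so that $\sum_kN_k=T/d$. The relative entropy from the null instance to the instance $\theta_i=k$ is at most $4\epsilon^2N_k$. By the inequalities of Pinsker and Jensen, a prediction on input $i$ based on at most $T$ rounds equals $\theta_i$ with probability at most

$$1/K+\epsilon\sqrt{2T/(dK)}\le3/4.$$

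Each round, and also the final ranker, therefore has expected regret at least $\epsilon/4$. The test regret lies in $[0,\epsilon]$, so it exceeds $\epsilon/8$ with probability at least $1/7$.

For (c), take the instance with two ranks, place them at $1$ and $K$, and interpolate the costs linearly in the scale. Predicting an intermediate rank is then equivalent to randomizing between the two ends. For (b), take the harder of (c) and the single-input case of (a). Both are jointly V-shaped. □

Thus Theorem 1 is tight up to logarithms, and it fails for costs that are only individually V-shaped. It also fails without knowledge of the order.

**Theorem 3** (The order is needed). *Let $K\ge17$, $n\ge2$ and $K\ln n\le T\le n^{1/4}$. There are a model with $|\mathcal R|=(K-1)n$ and a family of instances, each jointly V-shaped after some permutation of the ranks, on which every learner that is not given the permutation has worst-case regret $\Omega(\sqrt{KT\ln|\mathcal R|})$.*

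*Proof.* See Appendix A. □

Theorems 1 and 3 give a quantitative distinction between ordinal ranking and multiclass classification. On the same costs and the same model, revealing the order changes $K\ln|\mathcal R|$ into $K+\ln|\mathcal R|$, up to logarithms in $T$.

## 5 Applications and Refinements

### 5.1 Thresholded Models

Consider the rankers $r(x)=\min\{k:\langle\mathbf v,x\rangle\le\theta_k\}$ on $\mathbb R^D$, with ordered thresholds and $\theta_K=\infty$. Their binary classifiers are homogeneous halfspaces in $D+K-1$ dimensions (Lin and Li, 2012), so $d\le D+K-1$.

For jointly V-shaped costs, Theorem 1 gives expected test regret $\tilde O(\sqrt{(D+K)/T})$. Up to logarithms, this is the VC bound for the extended binary problem with all labels visible. Treating the ranks as unrelated actions gives a bound that is larger by a factor $\sqrt K$.

### 5.2 Reduction to Binary Classification with a Known Scale

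Algorithm 1 keeps a weight for every pair $(r,\sigma)$ and is not efficient. When the scale is known, the relabelings and the blocks are unnecessary. For test regret, we can then remove both the term $K$ and all logarithms, and access the model only through binary classification.

A *binary solver* takes finitely many weighted and labeled examples $(x,k)$, and returns $r\in\mathcal R$ such that $g_r$ has the least weighted error. For any real vector $\tilde{\mathbf c}$,

$$\tilde{\mathbf c}[r(x)]=\tilde{\mathbf c}[1]+\sum_{k<K}\big(\tilde{\mathbf c}[k+1]-\tilde{\mathbf c}[k]\big)\,g_r(x,k).\tag{8}$$

This is the identity behind the reduction of Lin and Li (2012). It shows that one call minimizes any sum $\sum_i\tilde{\mathbf c}_i[r(x_i)]$. The signs of the increments determine the labels, and their magnitudes are the weights.

**Theorem 4** (Known scale). *Let $\epsilon,\delta\in(0,1/2)$, and suppose that the costs are convex in a known scale. There is a learner that uses $O((d+\ln(1/\delta))/\epsilon^2)$ rounds and $O(\ln^6(1/\epsilon))$ calls to a binary solver. With probability at least $1-\delta$, it outputs a randomized ranker with test regret at most $\epsilon$. The constants do not depend on $K$ or on the scale.*

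*Proof.* See Appendix B. □

## 6 Conclusion

We showed that bandit ordinal ranking does not need a metric on the ranks. With i.i.d. inputs and jointly V-shaped costs, the optimal worst-case regret is $\sqrt{(d+K)T}$ up to logarithms. Both the joint condition and the knowledge of the order are needed. With convex costs in a known scale, bandit feedback requires only a constant factor more examples than supervised binary classification of the same VC-dimension.

We leave open whether the rate of Theorem 1 can be reached with polynomially many calls to a binary solver for $\mathcal G$, and whether it extends beyond i.i.d. data.

## A Proof of Theorem 3

*Proof.* Let $x$ be uniform on $\{-1,1\}^n$. For $a\in\{2,\dots,K\}$ and $\theta\in\{1,\dots,n\}$, define the instance

$$\mathbf c_x[k]=\tfrac12\big(1-\epsilon\,x[\theta]\,[\![k=a]\!]\big),\qquad\epsilon^2=\frac{(K-1)\ln n}{8T}.$$

Moving $a$ to the last position makes all mixtures of these vectors monotone, and hence V-shaped. The ranker that predicts $a$ when $x[\theta]=1$, and $1$ otherwise, is optimal on every input. Let $\mathcal R$ consist of these $(K-1)n$ rankers.

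Put $m=2T/(K-1)\le T/8$, and consider the null instance with all costs $1/2$. By Markov's inequality, some $a\ge2$ is predicted at most $m$ times with probability at least $1/2$. Fix this $a$, and call the event $\mathcal E$.

The likelihood ratio of instance $(a,\theta)$ to the null instance is

$$\Lambda_\theta(z)=\prod_{t\le T}\big(1+x_t[\theta]z_t\big),\qquad z_t=\epsilon(1-2Y_t)[\![a_t=a]\!].$$

Fix any $z\in\{0,\pm\epsilon\}^T$ with at most $m$ nonzero entries. As functions of the inputs, the variables $\Lambda_\theta(z)$ are independent over $\theta$. They have mean $1$ and second moment at most $e^{m\epsilon^2}=n^{1/4}=:W$. Since $\min\{u,W\}\ge u-u^2/(4W)$, their truncations at $W$ have mean at least $3/4$. Hoeffding's inequality gives

$$\Pr\Big[\frac1n\sum_\theta\Lambda_\theta(z)<\frac12\Big]\le e^{-\sqrt n/8}\le e^{-T^2/8}.$$

The hypotheses force $T\ge100$. Take a union bound over at most $3^T$ vectors. With probability at least $3/4$, the average ratio is at least $1/2$ for all these $z$ at once. Hence, when $\theta$ is uniform, $\mathcal E$ has probability at least $\frac12(\frac12-\frac14)=\frac18$.

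At least $T/4$ rounds have $x_t[\theta]=1$, except with probability $e^{-T/8}\le1/16$. So with probability at least $1/16$, the learner fails to predict $a$ in at least $T/8$ such rounds. Each failure has regret $\epsilon/2$, and no round has negative regret. The regret averaged over $\theta$ is at least $\epsilon T/256$. The result follows because $\ln|\mathcal R|\le2\ln n$. □

## B Proof of Theorem 4

Normalize the scale to run from $0$ to $1$, and identify each rank with its $\phi$-value. We predict a point of $[0,1]$ by randomizing between its two neighboring ranks. Its expected cost is the convex interpolant $F_x$ of $\mathbf c_x$.

Set

$$S=\lceil8\ln(4/\epsilon)\rceil,\qquad B=(S+2)^4,\qquad\tau_s=(S-s+1)\,\epsilon/20000\quad(0\le s\le S).$$

We may assume that $\epsilon$ is below an absolute constant, so that $\tau_0B\le1$.

### B.1 Interval Rankers

The learner maintains an interval $I(x)=[\ell(x),h(x)]\subseteq[0,1]$ with center $\mu(x)$ and width $w(x)\ge2^{-S}$. Define

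$$U_x=\tfrac12\big(F_x(\ell)+F_x(h)\big),\qquad U(I)=\mathbb E\,U_x\ge E(\mu).$$

The *side* of a point $b$ is $\sigma=1$ if $b\ge\mu$, and $\sigma=-1$ otherwise. Its *level* is the least $j\ge0$ with $|b-\mu|\le2^{j-1}w$. Note that $j\le S+1$. Put

$$z_{j,\sigma}=\mu+\sigma2^{j-2}w,\qquad\lambda(b)=\frac{|b-\mu|}{2^{j-1}w}\in[0,1],\qquad D_x(b)=\lambda(b)\big(F_x(z_{j,\sigma})-F_x(\mu)\big).$$

We claim that

$$F_x\Big(\frac{\mu+b}2\Big)\le F_x(\mu)+D_x(b)\le\frac{F_x(b)+U_x}2.\tag{9}$$

The first inequality holds because $(\mu+b)/2=(1-\lambda)\mu+\lambda z_{j,\sigma}$. For the second, subtract a constant so that $F_x(\mu)=0$, which makes $U_x\ge0$. If $\lambda\ge1/2$, then $z_{j,\sigma}$ lies between $\mu$ and $b$, and (2) gives $D_x(b)\le F_x(b)/2$. If $\lambda<1/2$, then $j=0$. Assume $\sigma=1$ by symmetry. Convexity gives $F_x(z_{0,1})\le F_x(h)/2$ and $F_x(b)\ge-\lambda F_x(\ell)$. Thus $D_x(b)-F_x(b)/2\le\lambda U_x\le U_x/2$.

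For $r\in\mathcal R$, let $I_r$ be the endpoint-wise average of $I$ and the interval between $\mu$ and $(\mu+r)/2$. Its center and width are

$$\mu_r=\mu+(r-\mu)/8,\qquad w_r=w/2+|r-\mu|/4.\tag{10}$$

For a finitely supported distribution $Q$ on $\mathcal R$, let $I_Q$ be the endpoint-wise $Q$-average of the $I_r$. Write $D(r)=\mathbb E\,D_x(r(x))$, and extend functions of $r$ linearly to $Q$.

Convexity and the first half of (9) give $U(I_Q)\le\frac12U(I)+\frac12E(\mu)+\frac14D(Q)$. The second half of (9) and $E(\mu)\le U(I)$ then give, for every $r$,

$$U(I_Q)-E(r)\le\tfrac78\big(U(I)-E(r)\big)+\tfrac14\big(D(Q)-D(r)\big).\tag{11}$$

### B.2 Estimation

Let $\psi_j=\min\{2^j,B\}$, and let $V_I(r)\ge1$ be the expectation of $\psi_j$ at the level $j$ of $r(x)$. Let $p_j$ be probabilities proportional to $\psi_j^{-1/4}$ for $0\le j\le S+1$. The normalizing sum is at most $8$.

In an exploration round, draw $j$ with probability $p_j$, and draw two fair signs $\sigma,\xi$. Predict $z_{j,\sigma}$ if $\xi=1$, and $\mu$ otherwise. If $z_{j,\sigma}\notin[0,1]$, no rank has that level and side, and any prediction will do. Let $\hat D(r)$ be the average over these rounds of

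$$\frac{4\xi}{p_j}\,Y\lambda(r(x))\,[\![r(x)\text{ has level }j\text{ and side }\sigma]\!].$$

Its expectation is $D(r)$.

We use the theorem of Li, Long and Srinivasan (2001). Consider $[0,1]$-valued functions of pseudo-dimension $d'$, and let $\alpha,\nu,\delta'\in(0,1/2]$. With $C(d'\ln(1/\nu)+\ln(1/\delta'))/(\alpha^2\nu)$ or more i.i.d. examples, with probability at least $1-\delta'$, every function $f$ satisfies

$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\nu+\hat{\mathbb E}f+\mathbb Ef).$$

This implies $|\hat{\mathbb E}f-\mathbb Ef|\le4\alpha(\nu+\mathbb Ef)$.

**Lemma 4.** *Let $\tau B\le1$. With $C(d+\ln(1/\delta'))/\tau^2$ exploration rounds, with probability at least $1-\delta'$, every $r\in\mathcal R$ satisfies $|\hat D(r)-D(r)|\le\tau V_I(r)$.*

*Proof.* Fix a triple $(j,\sigma,\xi)$. Let $f_r$ equal $Y\lambda(r(x))$ when the round draws this triple and $r(x)$ has level $j$ and side $\sigma$. Let $f_r$ be zero otherwise. Then $\mathbb Ef_r\le p_j\Pr[r(x)\text{ has level }j]$.

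For a given round and threshold, $f_r$ exceeds the threshold exactly when $r(x)$ lies in a certain interval. This event is determined by two values of $g_r$. By Sauer's lemma, the pseudo-dimension is $O(d)$.

Apply the cited theorem with $\alpha=\tau\psi_j/C_1$, $\nu=\psi_j^{-3/2}/2$ and failure probability $\delta'p_j/4$, where $C_1$ is a large constant. The required number of rounds is

$$O\big(\tau^{-2}\psi_j^{-1/2}(d\ln(2\psi_j)+\ln(1/\delta'))\big),$$

which is within the stated number for every $j$. Multiply the errors by $4/p_j$ and sum over the triples. The total is at most

$$\frac{C\tau}{C_1}\sum_j\Big(\psi_j^{-1/4}+\psi_j\Pr[r(x)\text{ has level }j]\Big)\le\tau V_I(r).\qquad\square$$

The superlevel sets of $b\mapsto\psi_{\mathrm{level}(b)}$ are complements of intervals. So the same theorem, with $\nu=1/2$, also applies to $V_I$. For any given $I$, a sample of $CB^2(d+\ln(1/\delta'))$ fresh inputs gives an empirical average $\hat V_I$ with $\sup_r|\hat V_I(r)-V_I(r)|\le1$, except with probability $\delta'$.

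### B.3 The Algorithm

**Algorithm 2** (Reduction with a known scale). *Start from $I\equiv[0,1]$. For $s=1,\dots,S$, do the following with $\tau=\tau_s$. Then output the center of $I$.*

1. Compute $\hat D$ as in Lemma 4, and $\hat V_I$ from fresh inputs. Put $A(r)=\hat D(r)+\tau\hat V_I(r)$. Let $Q$ be the point mass on a minimizer of $A$.
2. Compute $\hat V_{I_Q}$ from fresh inputs. Find $r$ maximizing $\Gamma(r)=4\tau\hat V_{I_Q}(r)-A(r)+A(Q)$.
3. If $\Gamma(r)>517\tau$ and this stage has made fewer than $128SB$ updates, multiply $Q$ by $1-1/B$, add mass $1/B$ at $r$, and return to Step 2. Otherwise replace $I$ by $I_Q$ and end the stage.

By (10), widths shrink by at most a factor $2$ per stage, so they remain at least $2^{-S}$. By (8), each optimization is one call to the binary solver. There are $O(S^2B)=O(\ln^6(1/\epsilon))$ calls.

Give Lemma 4 failure probability $\delta/(4i^2)$ in stage $S-i+1$. The exploration rounds then total

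$$\sum_{i=1}^SO\Big(\frac{d+\ln(4i^2/\delta)}{i^2\epsilon^2}\Big)=O\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}\Big).$$

Divide failure probability $\delta/2$ equally among the estimates of $V$. They use $(d+\ln(1/\delta))\,\mathrm{polylog}(1/\epsilon)$ further rounds, which is within the same bound. From now on, assume that all estimates are accurate.

*Each stage ends with $\max_r\Gamma(r)\le517\tau$.* By (10), $|\mu_Q-\mu|\le w_Q/2$ and $|r-\mu|\le4w_r$. If $r(x)$ has level $j\ge1$ with respect to $I_Q$, then $2^{j-2}w_Q<4w_r+w_Q/2$. Hence $w_r/w_Q\ge(2^j-2)/16$, which also holds for $j=0$. An update from $Q$ to $Q'$ therefore satisfies

$$\ln\frac{w_{Q'}}{w_Q}\ge\ln\Big(1-\frac2B\Big)+\ln\Big(1+\frac{\psi_j}{16B}\Big)\ge\frac{\psi_j/32-4}B.$$

The potential $\Psi(Q)=128\tau\,\mathbb E\ln w_Q-A(Q)$ thus grows by at least $(\Gamma(r)-516\tau)/B>\tau/B$ per update. It starts at no less than $-128\tau S\ln2-\min A$, and it never exceeds $-\min A$. The limit of $128SB$ updates is therefore not reached.

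*Each stage contracts.* Accuracy of the estimates gives

$$D(r)-\tau\le A(r)\le D(r)+2\tau V_I(r)+\tau.$$

Together with $\Gamma(r)\le517\tau$, this yields for every $r$

$$D(Q)-D(r)\le523\tau+2\tau V_I(r)-4\tau V_{I_Q}(r).\tag{12}$$

Let $I^{(s)}$ be the interval ranker at the start of stage $s$, and define

$$Z_s=U(I^{(s)})-E(r)+\tau_{s-1}V_{I^{(s)}}(r).$$

Since $\tau_s\le\tau_{s-1}$, inequalities (11) and (12) give $Z_{s+1}\le\frac78Z_s+131\tau_s$. Initially all points have level $0$, so $Z_1\le2$. The output $\mu$ consequently satisfies, for every $r\in\mathcal R$,

$$E(\mu)-E(r)\le Z_{S+1}\le2\Big(\frac78\Big)^S+\frac{131\,\epsilon}{20000}\sum_{i\ge1}i\Big(\frac78\Big)^{i-1}\le\epsilon.\qquad\square$$
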